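# Exact Team Optimal Strategies for Symmetric Scalar Linear-Quadratic Differential Systems with Noiseless Local State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical scalar linear diffusions, started at zero and coupled through their mean. Each decision maker controls one subsystem and observes only its state. The pay-off is the long-run average of a symmetric positive definite state cost plus the control energy. For two subsystems with independent noises we obtain the team optimal strategy and pay-off in closed form, for every nonzero coupling and every such state cost. Optimality holds among all measurable strategies of locally finite energy, including nonlinear, time-varying and non-identical ones. For arbitrary $N$ and correlated noises the same formulas are optimal under explicit conditions on the data, and an example shows that some condition is needed.

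In these cases the optimal strategy is linear and time-invariant. However, unless the centralized optimal strategy is itself decentralized, no finite dimensional linear strategy is optimal.

## I. Introduction

Charalambous and Ahmed [1] compute optimal strategies for coupled linear stochastic differential systems with quadratic pay-off, when each Decision Maker (DM) observes the Brownian motion of its own subsystem. In [1, Remark 4] they turn to feedback information, where each DM observes the *state* of its subsystem. They suggest a form for the optimal laws, warn that the filters involved may not be of Kalman type, and leave the problem open.

The feedback problem is harder because the action of each DM enters the observations of all the others. Every action is therefore also a signal. Since Witsenhausen [2] it has been known that signaling can make nonlinear strategies better than all linear ones.

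Exact solutions of linear-quadratic teams have relied on partial nestedness [3], a Gaussian test channel structure [4], substitutable actions [5], a centralized gain that happens to be decentralized [6], or sharing of the mean field [7]. Without such sharing, mean field methods give asymptotic optimality as $N\to\infty$ [7], [8]. Quadratic invariance [9] makes the search over linear strategies convex, but it fails for local state feedback with coupled dynamics.

Three works are closest to ours. Whittle and Rudge [10] determined the best *linear* rule for a symmetric team and found that it is not finite dimensional. Our linear construction is in their spirit, and we claim no priority for that phenomenon within the linear class. Babichenko [11] treats continuous-time linear-quadratic games with endogenous signals, and shows that linear fixed points resist all *unilateral* deviations. Team optimality also requires resistance to joint deviations, which is what fails in [2]. Lu and Li [12] recently determined when linear strategies are optimal in Witsenhausen's two-stage problem, using relative entropy to bound the gain from one-way signaling.

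In this paper we treat the feedback problem of [1] for identical scalar subsystems with average pay-off. Signaling goes both ways, continues forever, and need not be weak. We reach the following conclusions.

1. For two subsystems with independent noises, at every nonzero coupling, an explicit linear strategy is team optimal among all admissible strategies (Theorem 1). It is found from a quadratic equation, a monotone scalar equation and a spectral factorization.
2. The same holds for any $N$ and correlated noises under Assumptions 1. These assumptions cannot simply be dropped (Proposition 1).
3. Under Assumptions 1, unless the centralized strategy is already decentralized, no finite collection of linear filters is optimal, even with time-varying coefficients. Filters of order $O(\log(1/\varepsilon))$ are $\varepsilon$-optimal (Theorem 2).
4. For diffusively coupled integrators whose mean is penalized less and less, the optimal behavior changes at an explicit critical coupling (Corollary 1).

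The proof shows that the first order gain from any joint deviation is one correlation, between the deviations and the estimation errors of the DMs. We bound this correlation by data processing, using the link between relative entropy and drift energy due to Duncan [13] and Föllmer [14]. The bound is then absorbed by the second order cost of the deviation. The optimality conditions of [1] are not used.

Section II formulates the problem. Section III constructs the strategy and proves its optimality. Section IV gives applications, and Section V lists what remains open.

## II. Team Optimality with Feedback Information Structures

### A. Distributed Stochastic Differential Decision System

Let $N\ge2$, $P_+=\frac1N\mathbf 1\mathbf 1^*$ and $P_-=I-P_+$. For $y\in\mathbb R^N$ write $y_\pm=P_\pm y$ and $\bar y=\frac1N\sum_iy^i$.

**Distributed System.** The state satisfies

$$dx(t)=\big(Ax(t)+u_t\big)dt+dW(t),\qquad x(0)=0,\qquad A=a_+P_++a_-P_-. \tag{1}$$

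Thus $dx^i=(a_-x^i+\mu\bar x+u^i)dt+dW^i$, where

$$\mu\triangleq a_+-a_-$$

is the coupling. We assume $\mu\ne0$ throughout. The matrix $A$ need not be stable.

The process $W$ is a Brownian motion whose components are standard and have common correlation $\varrho\in(-\frac1{N-1},1)$. For each $i$, $W^i_+$ and $W^i_-$ are independent Brownian motions with variance rates

$$p=\frac{1+(N-1)\varrho}{N}\in(0,1),\qquad q=1-p.$$

**Admissible Strategies.** DM $i$ uses $u^i_t=\gamma^i(t,x^i)$, where $\gamma^i$ is a progressively measurable functional of the path of $x^i$. The strategy is admissible if (1) has a weak solution with $\mathbb E\int_0^T|u_t|^2dt<\infty$ for every $T$.

**Pay-off Functional.** Let $H=h_+P_++h_-P_-$ with $h_\pm>0$, and define

$$J_T(u)=\frac1N\,\mathbb E\int_0^T\big(\langle x,Hx\rangle+|u|^2\big)dt,\qquad J(u)=\limsup_{T\to\infty}\frac{J_T(u)}T.$$

### B. Team Problem and Main Assumptions

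**Problem 1** (Team optimality). Minimize $J(u)$ over all admissible strategies.

Define $\alpha_\pm=\sqrt{a_\pm^2+h_\pm}$ and $k_\pm=a_\pm+\alpha_\pm>0$.

**Assumptions 1.** At least one of the following holds.

- **(A1)** $\mu(p-q)\ge0$.
- **(A2)** $\mu(k_+-k_-)\le0$.
- **(A3)** $0<\mu\le\alpha_--(p/q)^{1/4}\sqrt{\alpha_+\alpha_-}$.

If $N=2$ and $\varrho=0$, then $p=q$, so (A1) holds for all $a_\pm$ and $h_\pm$. If $N\ge3$ and $\varrho=0$, then (A1) and (A2) cover all data except those with both $\mu>0$ and $k_+>k_-$.

### C. Reduction to Simple Strategies

A strategy on $[0,T]$ is *simple* if, for some finite partition, each $u^i$ is constant on each interval $[t_k,t_{k+1})$ and equals a bounded Borel function of $x^i|_{[0,t_k]}$. For such strategies (1) has a strong solution. The next lemma uses the delayed averaging device that also appears in [1].

**Lemma 1.** Let $u$ be admissible and $T<\infty$. There are simple strategies along which $\mathbb E\,Q(x,u)$ converges to its value under $u$, for every bounded quadratic form $Q$ on $L^2([0,T],\mathbb R^{2N})$.

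*Proof.* Put $\gamma_n^i(t,y)=\gamma^i(t,y)\,1\{\int_0^t\gamma^i(\tau,y)^2d\tau\le n\}$. Each $\gamma_n^i$ has energy at most $n$ on every path. Girsanov's theorem [16] therefore defines the closed loop law by an exponential density with respect to the uncontrolled law.

Let $G_n$ be the set of paths on which every $\gamma^i$ has energy at most $n$ on $[0,T]$. Apply Girsanov's theorem up to the first time one of these energies exceeds $n$. This shows that the laws under $\gamma$ and $\gamma_n$ agree on $G_n$. Hence $G_n^c$ has the same probability $\pi_n$ under both, and $n\pi_n\to0$ by admissibility.

On every path, $\int_0^T|x|^2\le C(\int_0^T|u|^2+\sup_{t\le T}|W|^2)$. So under $\gamma_n$ the contribution of $G_n^c$ to $\mathbb E\,Q$ is $O(n\pi_n+\sqrt{\pi_n})$, which tends to zero. The contribution of $G_n$ converges by dominated convergence. It thus suffices to approximate $\gamma_n$ for fixed $n$.

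On each interval of a uniform partition, replace $\gamma_n^i$ by its average over the preceding interval, and by zero on the first interval. The resulting strategies are simple and have energy at most $n$. As the mesh tends to zero they converge to $\gamma_n$ in $L^2[0,T]$ on every path. Their Girsanov densities therefore converge in probability and are bounded in $L^4$. Since $|Q|\le C(n+\int_0^T|x|^2)$, uniform integrability completes the proof. ∎

## III. Optimal Team Strategies

### A. Centralized Information Structure

The matrix $\Pi=k_+P_++k_-P_-$ solves $2A\Pi-\Pi^2+H=0$. Put $r=u+\Pi x$ and $J^c=pk_++qk_-$. Itô's formula gives

$$NJ_T(u)+\mathbb E\langle x(T),\Pi x(T)\rangle=NTJ^c+\mathbb E\int_0^T|r|^2dt. \tag{2}$$

The classical centralized optimum is $u=-\Pi x$, with pay-off $J^c$. It is decentralized only when $k_+=k_-$.

### B. Construction of the Decentralized Strategy

**Transfer Functions.** Let $\mathcal A$ be the algebra of functions that are holomorphic near $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$ in the Riemann sphere and real on the positive axis. For $F\in\mathcal A$, the function $F-F(\infty)$ is the Laplace transform of

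$$\check F(t)=\frac1{2\pi \mathrm j}\oint e^{st}F(s)\,ds,$$

where the contour lies in the open left half plane. This kernel is real analytic and decays exponentially.

The function $F$ acts componentwise on paths by $Fy=F(\infty)y+\check F*y$. If $F(\infty)=0$, we write $F\dot W(t)=\int_0^t\check F(t-\tau)dW(\tau)$ and $\|F\|_2^2=\frac1{2\pi}\int_{\mathbb R}|F(\mathrm j\omega)|^2d\omega$.

Let $S$ be positive, even and real analytic on $\mathbb R\cup\{\infty\}$, with $S(\infty)=1$. Its spectral factor is

$$[S](s)=\exp\Big(\frac1{2\pi}\int_{\mathbb R}\frac{s\log S(\omega)}{s^2+\omega^2}\,d\omega\Big),\qquad \operatorname{Re}s>0.$$

The exponent is a Schwarz integral of analytic boundary data, so it belongs to $\mathcal A$. Hence $[S]$ is invertible in $\mathcal A$, $[S](\infty)=1$, and $|[S](\mathrm j\omega)|^2=S(\omega)$.

**The Basic Equation.** Let $M_\pm=\omega^2+\alpha_\pm^2$ and $\delta=\alpha_+^2-\alpha_-^2$. For $\lambda\in\mathbb R$, let $\phi=\phi_\lambda(\omega)$ be the positive solution of

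$$(p\phi+q)\Big(M_+-\frac{M_-}{\phi}\Big)=\lambda. \tag{3}$$

The left side equals $pM_+\phi-qM_-/\phi+qM_+-pM_-$. It increases from $-\infty$ to $\infty$ as $\phi$ runs over $(0,\infty)$, so the solution is unique. Explicitly,

$$\phi=\frac{\lambda-qM_++pM_-+\sqrt D}{2pM_+},\qquad D=\big(qM_++pM_-+(p-q)\lambda\big)^2+4pq\lambda(\lambda-\delta). \tag{4}$$

We also have $D=(\lambda-qM_++pM_-)^2+4pqM_+M_->0$. Thus $\phi$ is even and real analytic on $\mathbb R\cup\{\infty\}$, and $\phi=1+O(\omega^{-2})$.

**Lemma 2.** There is a unique $\lambda$ such that

$$\mathcal B(\lambda)\triangleq\frac1{2\pi}\int_{\mathbb R}\log\phi_\lambda(\omega)\,d\omega=\mu. \tag{5}$$

For this $\lambda$, both $\lambda-\delta$ and $\phi-1$ have the sign of $\mu$, and $\lambda$ has the sign of $k_+-k_-$.

*Proof.* For each $\omega$, $\log\phi_\lambda(\omega)$ increases continuously from $-\infty$ to $\infty$ with $\lambda$. By monotone convergence, so does $\mathcal B$. Since $\phi_\delta=1$ and $\phi_0=M_-/M_+$, we have $\mathcal B(\delta)=0$ and $\mathcal B(0)=\alpha_--\alpha_+$. Finally, $\mu-\mathcal B(0)=k_+-k_-$. ∎

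Fix this $\lambda$, and define

$$f=[\phi],\qquad g=\frac1f,\qquad K(s)=a_+-s+\frac{\mu}{f(s)-1},\qquad u^{i,o}=-Kx^i. \tag{6}$$

By (5), $f=1+\mu/s+O(s^{-2})$. By Lemma 2 and the maximum principle, $|f|\neq1$ at all finite points of the closed right half plane. Therefore $K\in\mathcal A$. The closed loop transfer functions $\Phi_\pm=(s-a_\pm+K)^{-1}$ are

$$\Phi_+=\frac{f-1}\mu,\qquad \Phi_-=\frac{1-g}\mu.$$

They belong to $\mathcal A$, so $u^o$ is admissible and stabilizing. The functions $Y_\pm=(s+\alpha_\pm)\Phi_\pm$ are invertible in $\mathcal A$, and $Y_\pm(\infty)=1$.

Any strategy can be written as $u=-Kx+v$. Since $(k_\pm-K)\Phi_\pm=Y_\pm-1$, we then have

$$x_\pm=\Phi_\pm\dot W_\pm+\Phi_\pm v_\pm,\qquad r=r^o+Yv, \tag{7}$$

where $r^o_\pm=(Y_\pm-1)\dot W_\pm$ and $Yv\triangleq Y_+v_++Y_-v_-$.

**Lemma 3.** We have $J_T(u^o)\le TJ^o$ and $J(u^o)=J^o$, where

$$J^o\triangleq J^c+p\|Y_+-1\|_2^2+q\|Y_--1\|_2^2. \tag{8}$$

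Moreover,

$$J^o=pa_++qa_-+\frac{(q-p)\mu}3+\frac1{2\pi\mu^2}\int_{\mathbb R}\Big\{pM_+(\phi-1-\log\phi)+qM_-\big(\phi^{-1}-1+\log\phi\big)\Big\}d\omega. \tag{9}$$

*Proof.* The Itô isometry and the decay of the kernels give

$$0\le NT(J^o-J^c)-\mathbb E\int_0^T|r^o|^2dt\le C. \tag{10}$$

Under $u^o$ the state has bounded second moments, so (2) gives the first assertions.

For (9), let $E=\mu(Y_+-1)=(s+\alpha_+)(f-1)-\mu$ and $\ell=f-1-\log f$. On the imaginary axis,

$$\phi-1-\log\phi=|f-1|^2+2\operatorname{Re}\ell. \tag{11}$$

Hence $M_+(\phi-1-\log\phi)=|E|^2+2\operatorname{Re}F$, where $F=(\alpha_+^2-s^2)\ell+\mu E+\mu^2/2$.

Write $f=1+\mu/s+\mu_2/s^2+\cdots$. Then

$$\ell=\frac{\mu^2}{2s^2}+\frac{\mu\mu_2-\mu^3/3}{s^3}+\cdots,\qquad E=\frac{\mu_2+\alpha_+\mu}s+\cdots,\qquad F=\frac{\alpha_+\mu^2+\mu^3/3}s+\cdots.$$

Every $F\in\mathcal A$ that vanishes at infinity satisfies $\frac1{2\pi}\int2\operatorname{Re}F(\mathrm j\omega)\,d\omega=\lim_{s\to\infty}sF(s)$. Therefore

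$$\|Y_+-1\|_2^2=\frac1{2\pi\mu^2}\int M_+(\phi-1-\log\phi)\,d\omega-\alpha_+-\frac\mu3.$$

The same computation with $(g,-\mu,\alpha_-)$ in place of $(f,\mu,\alpha_+)$ gives $\|Y_--1\|_2^2$. Substitution in (8) yields (9). ∎

### C. The Gain from Signaling

Fix a simple strategy on $[0,T]$ and a time $t_0\le T$. From now on, $c$ and $C$ denote positive constants that depend only on $N,\varrho,a_\pm,h_\pm$. For processes on $[0,\infty)$ write $\langle\!\langle y,y'\rangle\!\rangle=\mathbb E\int_0^\infty\langle y,y'\rangle dt$ and $\|y\|^2=\langle\!\langle y,y\rangle\!\rangle$.

Define $\theta=[\,p+q/\phi\,]$, $\zeta=(g-1)/\theta$, and

$$v=(u+Kx)1_{[0,t_0]},\qquad z=\zeta v,\qquad e=(\theta^{-1}-1)\dot W_++(\theta^{-1}g-1)\dot W_-.$$

With this truncated $v$, (7) holds on $[0,t_0]$. The processes $z$ and $Yv$ decay exponentially in mean square, while $e$ and $r^o$ have bounded second moments. All pairings below therefore converge absolutely. Equation (3) now reads

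$$|\theta|^2(M_+\phi-M_-)=\lambda. \tag{12}$$

The first lemma identifies the first order effect of a deviation.

**Lemma 4.** $\mu^2\langle\!\langle r^o,Yv\rangle\!\rangle=-\lambda\langle\!\langle e,z\rangle\!\rangle$.

*Proof.* In this proof a star denotes complex conjugation on the imaginary axis. By Fubini's theorem,

$$\mu^2\langle\!\langle r^o,Yv\rangle\!\rangle+\lambda\langle\!\langle e,z\rangle\!\rangle=\sum_\pm\mathbb E\int_0^{t_0}\Big\langle v_\pm(t),\int_0^\infty\kappa_\pm(t-\tau)\,dW_\pm(\tau)\Big\rangle dt, \tag{13}$$

where the two-sided kernels $\kappa_\pm$ have Fourier transforms

$$T_+=\mu^2Y_+^*(Y_+-1)+\lambda\zeta^*(\theta^{-1}-1),\qquad T_-=\mu^2Y_-^*(Y_--1)+\lambda\zeta^*(\theta^{-1}g-1).$$

Using (12), $\phi g^*=f$ and $\phi g=f^*$, we find

$$\begin{aligned}
\mu^2|Y_+|^2&=M_+(1-f^*)+M_+(\phi-f),&\quad \lambda\zeta^*\theta^{-1}&=M_-(1-g^*)-M_+(\phi-f),\\
\mu^2|Y_-|^2&=M_-(1-g^*)+M_-(\phi^{-1}-g),&\quad \lambda\zeta^*\theta^{-1}g&=M_+(1-f^*)-M_-(\phi^{-1}-g).
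\end{aligned}$$

The two expressions in each row add up to $U^*$, where

$$U=(\alpha_+^2-s^2)(1-f)+(\alpha_-^2-s^2)(1-g).$$

Since $f+g-2=(f-1)^2/f=O(s^{-2})$, we have $U\in\mathcal A$.

Thus $T_\pm=(U-\mu^2Y_\pm-\lambda\zeta)^*$ is the conjugate of an element of $\mathcal A$, and it vanishes at infinity. Hence $\kappa_\pm$ vanishes for positive arguments. The inner integral in (13) involves only increments of $W$ after time $t$. As $v$ is adapted, (13) equals zero. ∎

The second lemma is the step that uses decentralization.

**Lemma 5.** For every $b\in[0,1]$,

$$2\langle\!\langle e,z\rangle\!\rangle\le\|z_+\|^2-\|z_-\|^2+\frac{b^2}p\|\theta z_-\|^2+\frac{(1-b)^2}q\|\theta fz_-\|^2+C.$$

*Proof.* **Step 1: an equivalent observation.** Let

$$\eta^i(t)=x^i(t)-\int_0^t(a_+x^i+u^i)\,d\tau.$$

Since the strategy is simple, this equation can be solved for $x^i$ interval by interval. So $x^i$ and $u^i$ are nonanticipative functionals of $\eta^i$.

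By (1) and (7), on $[0,t_0]$,

$$\eta=W-\mu\int_0^\cdot x_-\,d\tau=W_++gW_-+\int_0^\cdot(g-1)v_-\,d\tau.$$

On this interval $\theta^{-1}\eta$ therefore coincides with

$$\nu(t)\triangleq W(t)+\int_0^t(e+z_-)\,d\tau,\qquad t\ge0.$$

Since $\eta^i=\theta\nu^i$ on $[0,t_0]$, and $v$ vanishes after $t_0$, we have $z^i(t)=Z(t,\nu^i)$ for a nonanticipative functional $Z$. It is absolutely continuous in $t$, because $\zeta(\infty)=0$.

**Step 2: an upper bound on relative entropy.** Fix $i$, and put $w_1=W^i_+$ and $w_2=W^i_-$. Extend both to negative times by independent Brownian motions with rates $p$ and $q$, and add this past to the initial $\sigma$-algebra.

Let $\chi(t)$, $t\ge0$, be the amount added to $e^i(t)$ when its stochastic integrals start at $-\infty$ instead of $0$. Then $\chi$ is centered, independent of $W$, and satisfies $\|\chi\|^2\le C$. The Gaussian process

$$\mathcal N(\chi,w)=\theta^{-1}w_1+\theta^{-1}g\,w_2+\int_0^\cdot\chi\,d\tau=W^i+\int_0^\cdot(e^i+\chi)\,d\tau$$

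has stationary increments with spectral density $(p+q/\phi)/|\theta|^2=1$. It is therefore a standard Brownian motion.

Define the adapted drifts

$$\sigma_1=b\,\theta(z^i_--\chi),\qquad \sigma_2=(1-b)\,\theta f(z^i_--\chi).$$

Then $\theta^{-1}\sigma_1+\theta^{-1}g\sigma_2=z_-^i-\chi$, so $\mathcal N(\chi,w+\int_0^\cdot\sigma)=\nu^i$.

We use the following fact [14], [15]. If $B$ is a standard Brownian motion for some filtration and $\sigma$ is progressively measurable, then the relative entropy of the law of $B+\int_0^\cdot\sigma$ with respect to Wiener measure is at most $\frac12\mathbb E\int|\sigma|^2dt$.

Apply this conditionally on $\chi$ to $(w_1/\sqrt p,\,w_2/\sqrt q)$. Then apply the data processing inequality to $\mathcal N$. The relative entropy $\mathsf H_S$ of $\nu^i|_{[0,S]}$ with respect to Wiener measure satisfies, for every $S$,

$$2\mathsf H_S\le\frac{\|\sigma_1\|^2}p+\frac{\|\sigma_2\|^2}q\le\frac{b^2}p\|\theta z^i_-\|^2+\frac{(1-b)^2}q\|\theta fz^i_-\|^2+C. \tag{14}$$

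The cross terms vanish because $\chi$ is centered and independent of $z$.

**Step 3: a lower bound on relative entropy.** The functional

$$\Psi(y)=\int_0^SZ(t,y)\,dy(t)-\frac12\int_0^SZ(t,y)^2dt$$

is defined pathwise. Under Wiener measure, $e^\Psi$ is the terminal value of an exponential supermartingale, so its mean is at most one. The variational inequality for relative entropy gives $\mathbb E\Psi(\nu^i)\le\mathsf H_S$, that is,

$$\mathbb E\int_0^S\big(2z^i(e^i+z_-^i)-(z^i)^2\big)dt\le2\mathsf H_S.$$

Combine this with (14), let $S\to\infty$, and sum over $i$. The lemma follows from $\langle\!\langle z,z_-\rangle\!\rangle=\|z_-\|^2$ and $\|z\|^2=\|z_+\|^2+\|z_-\|^2$. ∎

**Remark 1** (Exchange of labels). The arguments of this section use only two facts about the modes: $P_\pm$ are complementary orthogonal projections, and $W^i_\pm$ are independent with rates $p,q$. The labels $+$ and $-$ may therefore be exchanged. This replaces $(p,\mu,\lambda,\phi,f)$ by $(q,-\mu,-\lambda,1/\phi,g)$. It leaves $K$, $J^o$, (A1) and (A2) unchanged. If $\lambda<0$, then (A3) implies (A2) by Lemma 2. Hence, under Assumptions 1, we may suppose $\lambda\ge0$.

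**Lemma 6.** Suppose Assumptions 1 hold and $\lambda\ge0$. There exist $b\in[0,1]$ and $\epsilon>0$ such that

$$\lambda\Big(\frac{b^2}p+\frac{(1-b)^2}q\,\phi\Big)\le(1-\epsilon)M_+\phi\qquad\text{for all }\omega.$$

*Proof.* Let $m=\min_\omega M_+\phi>0$ and $b=pm/(pm+q\alpha_+^2)$. Then

$$\frac{b^2}{pM_+\phi}+\frac{(1-b)^2}{qM_+}\le\frac{b^2}{pm}+\frac{(1-b)^2}{q\alpha_+^2}=\frac1{pm+q\alpha_+^2}.$$

So it suffices to prove $\lambda<pm+q\alpha_+^2$. This is clear if $\lambda=0$. In general, (3) gives

$$pM_+\phi+q\alpha_+^2-\lambda=(\omega^2+\alpha_-^2)\Big(p+\frac q\phi\Big)-q\omega^2.$$

The right side is positive if $\mu<0$, since then $\phi<1$. It is also positive if $p\ge q$.

In the remaining case $\lambda>0$, $\mu>0$ and $p<q$, so (A3) must hold. Let $\beta=(p/q)^{1/4}\sqrt{\alpha_+\alpha_-}<\alpha_-$ and $\psi=M_-/(\omega^2+\beta^2)\le\alpha_-^2/\beta^2$. The left side of (3), evaluated at $\psi$, is

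$$(p\psi+q)(\alpha_+^2-\beta^2)\le\frac{p\alpha_+^2\alpha_-^2}{\beta^2}+q(\alpha_+^2-\beta^2)=q\alpha_+^2.$$

Hence $\psi\le\phi_{q\alpha_+^2}$, and so $\mathcal B(q\alpha_+^2)\ge\alpha_--\beta\ge\mu$. This gives $\lambda\le q\alpha_+^2$. ∎

### D. Team Optimality

**Theorem 1** (Optimal decentralized strategy). Consider Problem 1 with $\mu\ne0$, under Assumptions 1. These hold automatically if $N=2$ and the noises are independent. There are constants $c,C>0$ such that, for every admissible $u$ and every $T\ge1$,

$$J_T(u)\ge TJ^o-C\sqrt T+c\,\mathbb E\int_0^{T-\sqrt T}|u+Kx|^2dt. \tag{15}$$

Consequently:

1. The strategy $u^{i,o}=-Kx^i$ defined by (3), (5) and (6) is team optimal, and the optimal pay-off is (9).
2. An admissible $u$ is team optimal if and only if $\frac1T\mathbb E\int_0^T|u+Kx|^2dt\to0$.
3. On finite horizons $T\ge 1$, $\;TJ^o-C\sqrt T\le\inf_uJ_T(u)\le TJ^o$.

*Proof.* By Lemma 1 it suffices to prove (15) for simple strategies. By Remark 1 we may take $\lambda\ge0$. Use the notation of Section III-C.

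On the imaginary axis,

$$\mu^2|Y_+|^2=M_+\phi\,|\theta\zeta|^2,\qquad \mu^2|Y_-|^2=M_-|\theta\zeta|^2.$$

By (12) it follows that $\lambda|\zeta|^2=\mu^2(|Y_+|^2-|Y_-|^2)$.

Multiply the inequality of Lemma 5 by $\lambda/\mu^2$, with $b$ taken from Lemma 6. Lemma 4 and Parseval's identity give

$$\begin{aligned}
-2\langle\!\langle r^o,Yv\rangle\!\rangle\le{}&\big(\|Y_+v_+\|^2-\|Y_-v_+\|^2\big)-\big(\|Y_+v_-\|^2-\|Y_-v_-\|^2\big)\\
&+(1-\epsilon)\|Y_+v_-\|^2+C.
\end{aligned}$$

Now $\|Yv\|^2=\|Y_+v_+\|^2+\|Y_-v_-\|^2$, and $Y_\pm$ are invertible in $\mathcal A$. Hence

$$\|Yv\|^2+2\langle\!\langle r^o,Yv\rangle\!\rangle\ge\|Y_-v_+\|^2+\epsilon\|Y_+v_-\|^2-C\ge c\|v\|^2-C. \tag{16}$$

It remains to remove the boundary terms. Put $V(t)=\mathbb E\int_0^t|u+Kx|^2d\tau$. By (7), the part of the left side of (16) that comes from $[0,t_0]$ equals $\mathbb E\int_0^{t_0}(|r|^2-|r^o|^2)dt$.

Let $\kappa>0$ be a decay rate for $\check Y_\pm$. For $t>t_0$, the Cauchy–Schwarz inequality gives

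$$\mathbb E|Yv(t)|^2\le Ce^{-2\kappa(t-t_0)}\,\Gamma(t_0),\qquad \Gamma(t_0)\triangleq\int_0^{t_0}e^{-\kappa(t_0-\tau)}dV(\tau).$$

So the part that comes from $(t_0,\infty)$ is at most $C(1+\Gamma(t_0))$. Using (2) and (10), we obtain for every $t_0\le T$

$$J_T(u)\ge J_{t_0}(u)\ge t_0J^o+cV(t_0)-C\big(1+\Gamma(t_0)+\mathbb E|x(t_0)|^2\big). \tag{17}$$

Since $H>0$ and $K$ is causal and bounded on $L^2$,

$$\int_0^T\big(\Gamma(t)+\mathbb E|x(t)|^2\big)dt\le\frac{V(T)}\kappa+\mathbb E\int_0^T|x|^2dt\le CJ_T(u).$$

Averaging (17) over $t_0\in[T-\sqrt T,T]$ yields

$$\Big(1+\frac C{\sqrt T}\Big)J_T(u)\ge(T-\sqrt T)J^o+cV(T-\sqrt T)-C.$$

This is (15), with new constants.

Statements 1 and 3, and necessity in statement 2, follow from (15) and Lemma 3. For sufficiency, (7) shows that $(x,u)$ differs from the optimal pair driven by the same noise by a bounded causal operator applied to $u+Kx$. ∎

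We record two observations, valid under Assumptions 1.

**(O1)** By (8), the exact loss due to decentralization is $p\|Y_+-1\|_2^2+q\|Y_--1\|_2^2$. It vanishes if and only if $k_+=k_-$. In that case $\lambda=0$, $f=(s+\alpha_-)/(s+\alpha_+)$ and $K=k_+$.

**(O2)** The constants in (15) do not depend on the strategy. By conditioning, common or private random seeds independent of $W$ bring no improvement.

## IV. Applications

### A. Computational Complexity of the Optimal Strategy

A *finite dimensional linear strategy* has the form

$$d\xi^i=(F^i_1\xi^i+F^i_2x^i)dt+F^i_3\,dx^i,\qquad \xi^i(0)=0,\qquad u^i=F^i_4\xi^i+F^i_5x^i.$$

Its coefficients are locally bounded measurable functions of time. This class contains strategies built from finitely many Kalman filters.

**Theorem 2.** Suppose Assumptions 1 hold, $\mu\ne0$ and $k_+\ne k_-$.

1. The function $K$ is not rational. For every $n$ there is $\varepsilon_n>0$ such that $J(u)\ge J^o+\varepsilon_n$ for every finite dimensional linear strategy with $\dim(x,\xi)\le n$.
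2. For large $n$ there is a time-invariant linear strategy with $n$ states per DM and $J(u)\le J^o+Ce^{-cn}$.

*Proof.* By Lemma 2, $\lambda(\lambda-\delta)\ne0$. By (4), $D$ is the square of a nonconstant polynomial plus a nonzero constant, so it is not the square of a polynomial. Hence $\phi$, $f$, $\Phi_+$ and $K$ are not rational.

Let $s_1\ge s_2\ge\cdots$ be the singular values of the kernel $\check\Phi_+(\tau+\tau')$ on $[0,1]^2$. Suppose only finitely many are nonzero. Then the translates of $\check\Phi_+$, and hence its derivatives, span a finite dimensional subspace of $L^2[0,1]$. By analyticity, $\check\Phi_+$ solves a linear differential equation with constant coefficients. This makes $\Phi_+$ rational, a contradiction. So all $s_k$ are positive.

Under a finite dimensional linear strategy, $(x,\xi)$ solves a linear stochastic differential equation. Let $\mathbb F_t$ be the filtration of $W$. The random element $\mathbb E\{\bar x(t+\cdot)\,|\,\mathbb F_t\}$ of $L^2[0,1]$ lies in a deterministic subspace $\mathcal S_t$ of dimension at most $n$.

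For the optimal state $x^o$ driven by the same noise,

$$\mathbb E\{\bar x^o(t+\cdot)\,|\,\mathbb F_t\}=\int_0^t\check\Phi_+(\cdot+t-\tau)\,d\bar W(\tau).$$

Jensen's inequality and the Itô isometry give, for $t\ge1$,

$$\mathbb E\int_t^{t+1}|\bar x-\bar x^o|^2d\tau\ge p\int_0^1\operatorname{dist}^2\big(\check\Phi_+(\cdot+\tau),\mathcal S_t\big)\,d\tau\ge p\sum_{k>n}s_k^2>0.$$

Since $x_+-x_+^o=\Phi_+(u+Kx)_+$, statement 1 follows from (15).

As a function of $(s-1)/(s+1)$, $K$ is holomorphic in a disc of radius greater than one. Its Taylor polynomial $K_n$ is realized with $n$ states, and $|K-K_n|\le Ce^{-cn}$ on the closed right half plane. For large $n$, the closed loop functions $\Phi_\pm/(1+(K_n-K)\Phi_\pm)$ are stable and lie within $Ce^{-cn}$ of $\Phi_\pm$ in $\|\cdot\|_2$. This proves statement 2. ∎

### B. Synchronization without Communication

Let $a_+=0$ and $\mu>0$, so that

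$$dx^i=\big(\mu(\bar x-x^i)+u^i\big)dt+dW^i.$$

The weight $h_-$ penalizes disagreement, and $h_+$ penalizes the mean. We fix $h_-$ and let $h_+\downarrow0$. The centralized optimum then lets the mean wander, with stationary variance $p/(2\sqrt{h_+})$. The decentralized optimum may instead hold the mean near the origin.

**Corollary 1.** In this model $u^o$ is team optimal for all small $h_+>0$. Its stationary variance of $\bar x$ stays bounded as $h_+\downarrow0$ if

$$\frac{\mu}{\sqrt{\mu^2+h_-}}<\frac2\pi\arcsin\sqrt q,$$

and tends to infinity otherwise. For $N=2$ with independent noises, the condition is $h_->3\mu^2$.

*Proof.* Write $\alpha=\alpha_-$. For small $h_+$ we have $k_+=\sqrt{h_+}<k_-$, so (A2) holds. By Lemma 2, $-\alpha^2<\lambda<0$ and $1<\phi\le1+\alpha^2/\omega^2$. By (11) and $\ell=O(s^{-2})$, the stationary variance is

$$p\|\Phi_+\|_2^2=\frac p{2\pi\mu^2}\int(\phi-1-\log\phi)\,d\omega. \tag{18}$$

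At $h_+=0$ and for $\omega\neq0$, equation (3) becomes

$$\omega^2(\phi-1)(p\phi+q)=q\alpha^2+(\lambda+p\alpha^2)\phi. \tag{19}$$

Let $\mathcal B_0$ be the corresponding integral (5). It is strictly increasing on $[-\alpha^2,0]$. By dominated convergence, $\lambda$ tends to the solution $\lambda_0$ of $\mathcal B_0(\lambda_0)=\mu$. At $\lambda=-p\alpha^2$, solving (19) for $\omega$ and integrating by parts gives

$$\mathcal B_0(-p\alpha^2)=\frac{\alpha\sqrt q}\pi\int_1^\infty\frac{d\phi}{\phi\sqrt{(\phi-1)(p\phi+q)}}=\frac{2\alpha}\pi\arcsin\sqrt q.$$

The stated condition therefore means $\lambda_0+p\alpha^2<0$.

For $h_+>0$, equation (3) and $\phi>1$ imply $q\alpha^2/\phi\ge-(\lambda+p\alpha^2)$. So under the condition $\phi$ is uniformly bounded for small $h_+$. Together with $\phi\le1+\alpha^2/\omega^2$, this bounds (18).

If the condition fails, (19) shows that the limit of $\phi$ is at least $\alpha\sqrt q/|\omega|$. Then (18) tends to infinity by Fatou's lemma. ∎

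### C. The Assumptions Cannot Be Dropped

**Proposition 1.** Fix $a_\pm$ and $h_\pm$ with $\mu>\alpha_-$. If $p$ is sufficiently small, then $u^o$ is not team optimal.

*Proof.* Let $\beta=\mu-\alpha_->0$. We have $\mu(Y_--1)=s-\beta-(s+\alpha_-)g$, and $g>0$ on the positive axis. Thus $|Y_-(\beta/2)-1|\ge\beta/(2\mu)$. The bound $|F(s)|^2\le\|F\|_2^2/(2s)$ for $s>0$ gives

$$J^o-J^c\ge\frac{q\beta^3}{4\mu^2}.$$

Now fix a period $L\ge2$. For each $n\ge1$, DM $i$ can compute

$$m^i_n=\int_{nL-2}^{nL-1}\big(dx^i-(a_-x^i+u^i)dt\big)=\int_{nL-2}^{nL-1}(\mu\bar x\,dt+dW^i).$$

Let $u^i=-k_-x^i+w^i$, where

$$w^i=-\frac{\beta^2e^{2\beta}}{\mu(e^\beta-1)^2}\,m_n^i\quad\text{on }[nL-1,nL),\qquad w^i=0\quad\text{elsewhere}.$$

Then $d\bar x=(\beta\bar x+\bar w)dt+d\bar W$. The gain is chosen so that $\bar x(nL-2)$ cancels from $\bar x(nL)$. Hence $\sup_t\mathbb E\,\bar x(t)^2\le C'pe^{2\beta L}$, where $C'$ denotes constants depending only on $a_\pm,h_\pm$.

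Since $r=w+(k_+-k_-)\bar x\mathbf 1$, identity (2) gives $J(u)-J^c\le C'(L^{-1}+pe^{2\beta L})$. Choose $L$ large and then $p$ small. ∎

**Remark 2** (Large teams). Let the noises be independent, so that $p=1/N$, and fix $a_\pm,h_\pm$ with $\mu\neq0$. For all large $N$, the strategy $u^o$ is exactly team optimal if $\mu<\alpha_-$, by (A1) or (A3). It is not team optimal if $\mu>\alpha_-$.

## V. Conclusions and Future Work

For two identical scalar subsystems with independent noises and average pay-off, we have solved the feedback team problem raised in [1] at every nonzero coupling. Under Assumptions 1 the solution extends to any number of subsystems. In these cases nonlinear signaling brings no advantage, although exact optimality among linear strategies requires an infinite dimensional filter whenever $k_+\ne k_-$.

The general model of [1] also allows vector and non-identical subsystems, controls that act on other subsystems, and a fixed finite horizon. Our results do not give exact solutions in those cases. We have also not determined the exact boundary of the region in which $u^o$ is optimal when $p\ne q$, nor the optimal strategy beyond that boundary.
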